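# A Sharp Rank Threshold for the Singular Value Test in Bilinear Rank-Regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

When nuclear norm regularized least squares is written in bilinear form, every rank deficient local minimizer is global. For a non-convex penalty without shrinking bias, Valtonen Örnhag, Olsson and Heyden proved a weaker statement. Suppose that the factors have $2k$ columns and that the operator has restricted isometry constant $\delta_{2k}=\delta\in(0,1)$. A local minimizer in SVD form that passes a test on singular values is then optimal among matrices of rank at most $k$, provided that its own rank is below $k$. They left open whether rank $2k-1$ suffices, as it does in the convex case.

We show that it does not, and we find the exact limit. At rank $r$, their test guarantees optimality against all matrices of rank at most $s$, for all such operators and all data, if and only if $r+s\le(3-\delta)k$. The threshold is also computational. As soon as it is exceeded, with $r\le s\le 2k$, fixed rational $\delta$ and growing $k$, it is NP-hard to decide whether a local minimizer that passes the test is optimal. We also find the threshold for wider and narrower versions of the test, and for a proximal version that applies to other sufficiently concave penalties.

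## 1. Introduction

A standard way of fitting a matrix of unknown rank to linear measurements is to minimize

$$\mathcal F(X)=\mu\operatorname{rank}(X)+\|\mathcal AX-b\|^2 \tag{1}$$

over $X\in\mathbb R^{m\times n}$. Since the rank is discontinuous, it is often replaced by a penalty on the singular values, which gives

$$\mathcal N(X)=\mathcal R(X)+\|\mathcal AX-b\|^2,\qquad \mathcal R(X)=\sum_i f(\sigma_i(X)). \tag{2}$$

Unless stated otherwise we use the penalty $f(x)=\mu-\max(\sqrt\mu-x,0)^2$ of [4]. Then $\mathcal N\le\mathcal F$, with equality when all non-zero singular values are at least $\sqrt\mu$.

Valtonen Örnhag, Olsson and Heyden [1] made (2) accessible to second order methods by passing to factors $B$ and $C$ with $p$ columns:

$$\mathcal D(B,C)=\sum_{i=1}^p f\left(\frac{\|B_i\|^2+\|C_i\|^2}{2}\right)+\|\mathcal A(BC^T)-b\|^2. \tag{3}$$

Their Corollary 1 states that if $f$ is concave and non-decreasing with $f(0)=0$, then $\mathcal D(B,C)\ge\mathcal N(BC^T)$. Equality holds at the *SVD factors* $B=U\sqrt\Sigma$, $C=V\sqrt\Sigma$ of $X=U\Sigma V^T$, padded with zero columns.

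To recognize an optimal solution they use the restricted isometry property (RIP) [5],

$$(1-\delta)\|X\|_F^2\le\|\mathcal AX\|^2\le(1+\delta)\|X\|_F^2\quad\text{if }\operatorname{rank}(X)\le2k, \tag{4}$$

together with a test from [6]. Given $\bar X$, let

$$W=\mathcal A^*(b-\mathcal A\bar X),\qquad Z=\bar X+W.$$

For $0<\theta<1$ we call a matrix $\bar X$ of rank $r$ **$\theta$-certified** if its SVD factors, with some number $p>r$ of columns, form a local minimizer of $\mathcal D$, and

$$\sigma_i(Z)\notin\left[\theta\sqrt\mu,\ \sqrt\mu/\theta\right]\quad\text{for all }i. \tag{5}$$

Theorem 3 of [1] takes $p=2k$ and $\theta=1-\delta$. It says that a certified matrix of rank $r\le k-1$ minimizes both $\mathcal N$ and $\mathcal F$ over the matrices of rank at most $k$.

Thus more than half of the columns have to vanish. With the nuclear norm one spare column is enough for global optimality [2, 3], and Section 3 of [1] ends by asking whether the non-convex result can be improved to match this. We answer the question. Our contributions are the following.

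- **The exact threshold.** Under (4), the test of [1] guarantees optimality at rank $r$ against rank $s$ if and only if $r+s\le(3-\delta)k$. In particular, rank $2k-1$ does not guarantee a global minimizer of (3), for any $k\ge1$ and $\delta\in(0,1)$.
- **The best interval.** For all ranks $r$ and $s\ge 1$ we find the narrowest valid interval of the form (5). When $r+s\ge(1+1/\delta)k$ there is none.
- **A matching computational lower bound.** Let $r\le s\le2k$, with $\delta$ fixed and rational and $k$ growing. If $r+s$ exceeds the threshold by $e>0$, it is NP-hard to tell whether a certified matrix is optimal or can be improved by $\Omega(\mu e)$. Near the threshold, $O(\mu e)$ is also the largest possible improvement.
- **Other penalties.** The same threshold formula governs a proximal test for every concave penalty that satisfies an explicit non-convexity condition.

### 1.1. Related Work

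The interval (5) with $\theta=1-\delta$ was introduced by Olsson et al. [6] to separate stationary points of (2). Carlsson, Gerosa and Olsson [7] developed the theory using only a lower RIP bound. They also obtained optimality over all matrices when $\|\mathcal A\|<1$, the noise is small and the signal is large. Non-separable penalties are treated in [8], and their bilinear forms in [9]. The singular value tests in [1, 6, 7, 8] compare two matrices whose ranks add up to at most the RIP order. The question in [1] concerns ranks beyond that range.

For the nuclear norm, Ouyang, Pong and Yue [10] and McRae and Zhang [11] give sharp conditions for all second order critical points to be global. There too the RIP order is at least the sum of the two ranks involved. Zhang [12] gives sharp recovery thresholds at every RIP order of at least two, for global minimizers of the rank restricted problem. With the nuclear norm a rank deficient local minimizer is always global, so the failure studied here does not occur.

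Several of our tools are known. Comparing the concavity of a penalty with the restricted curvature of the data term is a standard argument [16, 17]. Lemma 3 is a variant of the inequality $\delta_{jK}\le(2j-1)\delta_K$ of Cai and Zhang [13], and a closely related calculation appears in quantum information [14]. Rank one perturbations of the identity are a familiar source of RIP counterexamples [13, 15].

NP-hardness is known for concave sparsity penalties [18] and for weighted low rank approximation [19]. Our reduction differs in that it supplies a well conditioned operator and a certified local minimizer, and in that it works immediately above the threshold up to which such a minimizer is always optimal.

## 2. The Singular Value Test Beyond the RIP Order

In this section we prove the positive half of the threshold. It is convenient to allow general constants $0<\ell<L$ and any order $K\ge2$:

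$$\ell\|X\|_F^2\le\|\mathcal AX\|^2\le L\|X\|_F^2\quad\text{if }\operatorname{rank}(X)\le K. \tag{6}$$

Define

$$\gamma_t=L-(L-\ell)\max(1,t/K). \tag{7}$$

**Theorem 1.** *Assume (6), and let $\bar X$ be $\theta$-certified of rank $r$. If $\theta^2\le\gamma_{r+s}$, then every $Y\ne\bar X$ of rank at most $s$ satisfies*

$$\mathcal F(Y)\ge\mathcal N(Y)>\mathcal N(\bar X)=\mathcal F(\bar X).$$

In all proofs we divide $X$ and $b$ by $\sqrt\mu$, so that $\mu=1$. We write $\Delta=Y-\bar X$ and $x_+=\max(x,0)$. Expanding the data term gives

$$\mathcal N(Y)-\mathcal N(\bar X)=\mathcal R(Y)-\mathcal R(\bar X)-2\langle W,\Delta\rangle+\|\mathcal A\Delta\|^2. \tag{8}$$

The first lemma uses a single spare column. This is the only place where overparameterization is needed.

**Lemma 1.** *If $\bar X$ is $\theta$-certified, then $\bar X^TW=0$ and $\bar XW^T=0$. Moreover, $\sigma_1(W)<\theta$, and the non-zero singular values of $\bar X$ exceed $1/\theta$.*

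*Proof.* Let $\bar X=\sum_{i\le r}\sigma_iu_iv_i^T$ be the SVD. The gradients of $\mathcal D$ with respect to $B_i$ and $C_i$ vanish, and $f'(x)=2(1-x)_+$. Hence

$$Wv_i=(1-\sigma_i)_+u_i,\qquad W^Tu_i=(1-\sigma_i)_+v_i.$$

It follows that $\max(\sigma_i,1)$ is a singular value of $Z$. By (5) we get $\sigma_i>1/\theta$, and therefore $Wv_i=0$ and $W^Tu_i=0$.

Now replace a pair of zero columns by $\varepsilon u$ and $\varepsilon v$, where $u$ and $v$ are unit vectors. This changes $\mathcal D$ by $2\varepsilon^2(1-u^TWv)+O(\varepsilon^4)$, so $\sigma_1(W)\le1$. By the orthogonality just proved, every non-zero singular value of $W$ is a singular value of $Z$. Thus (5) gives $\sigma_1(W)<\theta$. ∎

**Lemma 2.** *If $\bar X$ is $\theta$-certified, there is $\vartheta\in(0,\theta)$ such that for all $Y$*

$$\mathcal R(Y)-\mathcal R(\bar X)-2\langle W,\Delta\rangle+\vartheta^2\|\Delta\|_F^2\ge0.$$

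*Proof.* For $y,z\ge0$ we have $f(y)+(y-z)^2\ge\min(1,z^2)$. Indeed, the left side equals $z^2$ at $y=0$, is affine on $[0,1]$, and is at least $1$ on $[1,\infty)$. By von Neumann's trace inequality, all matrices $Y'$ and $S$ therefore satisfy

$$\mathcal R(Y')+\|Y'-S\|_F^2\ge\|S\|_F^2-\sum_{i\le\operatorname{rank}(Y')}(\sigma_i(S)^2-1)_+. \tag{9}$$

Choose $\vartheta<\theta$ so close to $\theta$ that the inequalities of Lemma 1 hold with $\vartheta$ in place of $\theta$. Let $r=\operatorname{rank}(\bar X)=\mathcal R(\bar X)$ and $S=\vartheta\bar X+W/\vartheta$. Since $\mathcal R(Y)\ge\mathcal R(\vartheta Y)$, the expression in the lemma is at least

$$\mathcal R(\vartheta Y)+\|\vartheta Y-S\|_F^2-r-\|W\|_F^2/\vartheta^2.$$

The singular values of $S$ that exceed $1$ are exactly the non-zero ones of $\vartheta\bar X$. By (9), the first two terms add up to at least $r+\|W\|_F^2/\vartheta^2$. ∎

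The next lemma uses the upper bound in (6) to extend the lower bound beyond rank $K$.

**Lemma 3.** *Under (6), $\|\mathcal A\Delta\|^2\ge\gamma_t\|\Delta\|_F^2$ whenever $\operatorname{rank}(\Delta)\le t$.*

*Proof.* We may assume $t>K$. The quadratic form $P(X)=L\|X\|_F^2-\|\mathcal AX\|^2$ satisfies $0\le P(X)\le(L-\ell)\|X\|_F^2$ on matrices of rank at most $K$. Write $\Delta=\Delta_1+\dots+\Delta_t$ as the sum of its SVD terms, some of which may be zero. Let $a=P(\Delta)$ and $d=\sum_iP(\Delta_i)$. Since $K\ge2$,

$$td-a=\sum_{i<j}P(\Delta_i-\Delta_j)\ge0.$$

Averaging the upper bound on $P(\sum_{i\in I}\Delta_i)$ over all $K$-element sets $I$ gives

$$\frac Kt\,d+\frac{K(K-1)}{t(t-1)}(a-d)\le(L-\ell)\frac Kt\|\Delta\|_F^2.$$

The total coefficient of $d$ is positive, so we may replace $d$ by $a/t$. The left side becomes $K^2a/t^2$. Hence $a\le(L-\ell)(t/K)\|\Delta\|_F^2$. ∎

*Proof of Theorem 1.* Lemma 1 gives $\mathcal N(\bar X)=\mathcal F(\bar X)$. Since $\operatorname{rank}(\Delta)\le r+s$, equation (8) and Lemmas 2 and 3 give

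$$\mathcal N(Y)-\mathcal N(\bar X)\ge(\gamma_{r+s}-\vartheta^2)\|\Delta\|_F^2>0.\qquad∎$$

## 3. Rank Deficiency and Suboptimality

We now show that Theorem 1 cannot be improved for any value of its parameters, however many columns are used.

**Theorem 2.** *Let $r\ge0$, $s\ge1$ and $0<\theta<1$, and suppose that $\theta^2>\gamma_{r+s}$. Then there are an injective operator on $(r+s)\times(r+s)$ matrices that satisfies (6), a vector $b$, and matrices $\bar X$ and $Y$ of ranks $r$ and $s$ such that:*

1. *$\bar X$ is a strict local minimizer of $\mathcal N$, and it is $\theta$-certified for every number of columns $p>r$;*
2. *$\mathcal F(Y)=\mathcal N(Y)<\mathcal N(\bar X)=\mathcal F(\bar X)$.*

In the example, $Y$ is obtained by discarding all $r$ components of $\bar X$ and adding $s$ new ones. The data term has low curvature along this direction, whose rank is $r+s$.

The following lemma is the basis of all our lower bounds, so we state it for a general penalty. It is proved in Appendix A.

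**Lemma 4.** *Let $f$ be concave and non-decreasing with $f(0)=0$. Suppose that $\tau,\alpha,\beta>0$ satisfy*

$$\psi(x):=f(x)-2\alpha x+\tau x^2\ge0\ \ (x\ge0),\qquad\psi(\beta)=0,\qquad f'(0+)>2\alpha. \tag{10}$$

*For $n>r$ let $J=\operatorname{diag}(-I_r,I_{n-r})$ and $\bar X=-\beta\operatorname{diag}(I_r,0)$. Let $\mathcal A$ be injective on $n\times n$ matrices, and put*

$$b=\mathcal A\left(\bar X+(\mathcal A^*\mathcal A)^{-1}(\alpha J-\tau\bar X)\right),$$

*so that $W=\alpha J-\tau\bar X$. Then for all $Y$*

$$\mathcal N(Y)-\mathcal N(\bar X)=\sum_i\psi(\sigma_i(Y))+2\alpha\left(\|Y\|_*-\langle J,Y\rangle\right)+\|\mathcal A\Delta\|^2-\tau\|\Delta\|_F^2. \tag{11}$$

*Suppose also that $\|\mathcal AX\|^2\ge\lambda\|X\|_F^2-c(\operatorname{tr}X)^2$ for all $X$, where $c\ge0$ and $\lambda-cr>\tau$. Then $\bar X$ is a strict local minimizer of $\mathcal N$, and its SVD factors locally minimize $\mathcal D$ for every $p>r$.*

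For our default penalty and any $0<\vartheta<1$, condition (10) holds with

$$\tau=\vartheta^2,\qquad\alpha=\vartheta,\qquad\beta=1/\vartheta. \tag{12}$$

To see this, note that $f'(0)=2>2\vartheta$ and $\psi(x)=\varphi(\vartheta x)$, where $\varphi(z)=f(|z|/\vartheta)-2z+z^2$. We have $\varphi(0)=\varphi(1)=0$ and

$$\varphi(z)\ge(1-\vartheta)^2\operatorname{dist}(z,\{0,1\})^2\quad\text{for all }z\in\mathbb R. \tag{13}$$

Indeed, $\varphi(z)\ge z^2$ for $z\le0$, and $\varphi(z)=(1-z)^2$ for $z\ge\vartheta$. On $[0,\vartheta]$ the function is concave, so it is at least $(1-\vartheta)^2z/\vartheta\ge(1-\vartheta)^2z^2$.

With the choice (12) we get $W=\vartheta\operatorname{diag}(0,I_{n-r})$. Every singular value of $Z$ is then $\vartheta$ or $1/\vartheta$, so (5) holds whenever $\vartheta<\theta$.

*Proof of Theorem 2.* Let $t=r+s$. Choose $\tau=\vartheta^2$ with $\max(\gamma_t,0)<\tau<\min(\theta^2,L)$, and use (12). Next choose $\gamma$ with $\max(\gamma_t,0)<\gamma<\tau$, so close to $\tau$ that $c=(L-\gamma)/t$ satisfies $\gamma+cs>\tau$. On $t\times t$ matrices define

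$$\mathcal AX=\sqrt L\,X-\frac{\sqrt L-\sqrt\gamma}{t}(\operatorname{tr}X)I,\qquad\|\mathcal AX\|^2=L\|X\|_F^2-c(\operatorname{tr}X)^2. \tag{14}$$

This operator is injective because $\gamma>0$. It satisfies (6), because $(\operatorname{tr}X)^2\le\operatorname{rank}(X)\|X\|_F^2$ and

$$c\min(K,t)\le(L-\gamma_t)\min(K/t,1)=L-\ell.$$

Since $L-cr=\gamma+cs>\tau$, Lemma 4 gives the first claim.

For the second claim take $Y=\beta\operatorname{diag}(0,I_s)$, so that $\Delta=\beta I$. The first two terms of (11) vanish, and

$$\mathcal N(Y)-\mathcal N(\bar X)=-(\tau-\gamma)\beta^2t<0.$$

As $\beta>1$, the functions $\mathcal N$ and $\mathcal F$ agree at both matrices. ∎

We return to the setting of [1], where $K=2k$, $\ell=\theta=1-\delta$ and $L=1+\delta$. For $t\le2k$ we have $\theta^2<\gamma_t$, while for $t\ge2k$

$$\gamma_t=1+\delta-\frac{\delta t}{k},\qquad\theta^2-\gamma_t=\frac\delta k\left(t-(3-\delta)k\right). \tag{15}$$

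Theorems 1 and 2 therefore give our main statement.

**Corollary 1.** *Let $0<\delta<1$, $0\le r<2k$ and $s\ge1$, and use $2k$ columns. The following are equivalent:*

1. *For every $\mathcal A$ satisfying (4) and every $b$, each $(1-\delta)$-certified $\bar X$ of rank $r$ has $\mathcal N(\bar X)\le\mathcal N(Y)$ for all $Y$ of rank at most $s$.*
2. *$r+s\le(3-\delta)k$.*

*The same holds with $\mathcal F$ in place of $\mathcal N$.*

In these counterexamples $\delta$ is the smallest constant for which (4) holds, since a traceless rank one matrix attains the upper bound. The three natural choices of $s$ give the following limits.

| Competing matrices | The test is valid exactly when |
|---|---|
| rank at most $k$, as in [1] | $r\le(2-\delta)k$ |
| rank at most $r$ | $r\le(3-\delta)k/2$ |
| all products $BC^T$ with $2k$ columns | $r\le(1-\delta)k$ |

By the last row, rank $2k-1$ never guarantees a global minimizer of (3). When $\delta k>1$, neither does rank $k-1$.

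One may try to recover the guarantee at rank $2k-1$ by widening the interval. By Theorems 1 and 2 with $s=2k$, this works exactly when

$$\theta^2\le1-3\delta+\delta/k.$$

For $\delta\ge k/(3k-1)$ no interval is wide enough. More generally, (15) shows that no interval works when $r+s\ge(1+1/\delta)k$. In the other direction, when $r+s\le2k$ the interval of [1] can be narrowed to $\theta=\sqrt{1-\delta}$, and no further.

**Example.** Let $k=2$, $\delta=1/4$ and $\mu=1$. On $6\times6$ matrices take

$$\|\mathcal AX\|^2=\tfrac54\|X\|_F^2-\tfrac18(\operatorname{tr}X)^2,$$

and apply Lemma 4 with $\vartheta=5/7$. The rank three matrix $\bar X=-\frac75\operatorname{diag}(I_3,0)$ gives a local minimizer with four columns. The singular values of $Z$ are $5/7$ and $7/5$, which lie outside $[3/4,4/3]$. Nevertheless, the rank three matrix $\frac75\operatorname{diag}(0,I_3)$ lowers the objective by $3/25$.

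## 4. Hardness Above the Threshold

Theorem 2 leaves open whether a different test could identify the optimal points above the threshold. In this section we rule out an efficient one, unless P = NP. We work in the setting of Corollary 1 and write

$$e=r+s-(3-\delta)k.$$

We first bound how far from optimal a certified matrix can be.

**Theorem 3.** *Assume (4) and $0<e\le(1-\delta)^2k/(2\delta)$. If $\bar X$ is $(1-\delta)$-certified of rank $r$ and $\operatorname{rank}(Y)\le s$, then*

$$\mathcal N(\bar X)-\mathcal N(Y)\le\frac{4\mu e}{(1-\delta)^2}.$$

The next theorem shows that an improvement of this order is NP-hard to detect.

**Theorem 4.** *Fix a rational $\delta\in(0,1)$ and let $\mu=1$. There is a constant $g_\delta>0$ with the following property. Let $r=r(k)$ and $s=s(k)$ be integers, computable in time polynomial in $k$, such that for all large $k$*

$$0\le r\le s\le2k,\qquad r<2k,\qquad e>0.$$

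*Consider inputs consisting of $k$ and rational $\mathcal A$, $b$ and $\bar X$, with the promise that:*

- *$\mathcal A$ satisfies (4) and $\frac12(1-\delta)^2I\preceq\mathcal A^*\mathcal A\preceq(1+\delta)I$;*
- *$\bar X$ has rank $r$, is $(1-\delta)$-certified with $2k$ columns, and has $\mathcal N(\bar X)\le10k$.*

*It is NP-hard to distinguish between the following two cases.*

*(a) $\bar X$ is the unique minimizer of both $\mathcal N$ and $\mathcal F$ over the matrices of rank at most $s$.*

*(b) Some $Y$ of rank $s$ has $\mathcal F(Y)=\mathcal N(Y)\le\mathcal N(\bar X)-g_\delta e$.*

Both proofs are given in Appendix A. The reduction enlarges the matrices in (14), so that there are many ways to choose the $s$ new components. A small additional quadratic term then makes an improvement depend on the satisfiability of a Boolean formula.

If $e\le0$, case (a) always holds by Theorem 1. The transition from always optimal to NP-hard thus takes place between two consecutive values of $r+s$. Moreover, unless NP = coNP, there is no system of short, efficiently checkable proofs of optimality that covers every instance in case (a) above the threshold.

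At the rank asked about in [1], the gap is a constant fraction of the objective.

**Corollary 2.** *Fix a rational $\delta\in(0,1)$. Given an operator satisfying (4), data $b$, and a $(1-\delta)$-certified $\bar X$ of rank $2k-1$, it is NP-hard to distinguish, for factors with $2k$ columns, between*

$$\min\mathcal D=\mathcal N(\bar X)\qquad\text{and}\qquad\min\mathcal D\le(1-g_\delta/20)\,\mathcal N(\bar X).$$

*Proof.* The minimum of $\mathcal D$ equals the minimum of $\mathcal N$ over rank at most $2k$. Apply Theorem 4 with $r=2k-1$ and $s=2k$. For $k\ge2$ we have $e=(1+\delta)k-1\ge k/2\ge\mathcal N(\bar X)/20$. ∎

## 5. Other Concave Penalties

The formulation (3) applies to a whole class of penalties, and the threshold extends to this class. We say that $\bar X$ passes the *proximal test at level $\tau_1>0$* if it is the unique minimizer of

$$\mathcal R(X)+\tau_1\|X-\bar X-W/\tau_1\|_F^2.$$

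Equivalently,

$$\mathcal R(Y)-\mathcal R(\bar X)-2\langle W,\Delta\rangle+\tau_1\|\Delta\|_F^2>0\quad\text{for all }Y\ne\bar X. \tag{16}$$

For the default penalty, Lemma 2 shows that a $\theta$-certified matrix passes at level $\theta^2$.

**Theorem 5.** *Let $f$ be concave and non-decreasing with $f(0)=0$, and let $r\ge0$, $s\ge1$ and $\tau_1>0$.*

1. *Suppose that (6) holds and $\tau_1\le\gamma_{r+s}$. If $\bar X$ has rank $r$ and satisfies (16), then $\mathcal N(\bar X)<\mathcal N(Y)$ for all $Y\ne\bar X$ of rank at most $s$.*
2. *Suppose that $\tau_1>\gamma_{r+s}$ and that*
$$f(x)+\tau_1x^2<f'(0+)\,x\quad\text{for some }x>0. \tag{17}$$
*Then there is an instance satisfying (6) with a matrix $\bar X$ of rank $r$ that satisfies (16), whose SVD factors locally minimize $\mathcal D$ for every $p>r$, and for which $\mathcal N(Y)<\mathcal N(\bar X)$ for some $Y$ of rank $s$.*

*Proof.* The first part follows from (8), (16) and Lemma 3.

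For the second part choose $\tau$ with $\max(\gamma_{r+s},0)<\tau<\min(\tau_1,L)$. The positive function $f(x)/x+\tau x$ is continuous on $(0,\infty)$. It tends to $f'(0+)$ at zero and to infinity at infinity, and by (17) it takes a value below $f'(0+)$. Hence it attains a minimum $2\alpha<f'(0+)$ at some $\beta>0$, which gives (10).

Now choose $\gamma$, $\mathcal A$ and $Y$ as in the proof of Theorem 2. Lemma 4 gives local minimality and $\mathcal N(Y)<\mathcal N(\bar X)$. The first two terms of (11) are always non-negative. Comparing (8) with (11), the left side of (16) is therefore at least $(\tau_1-\tau)\|\Delta\|_F^2$. ∎

Condition (17) holds if $f$ is twice differentiable at zero with $f''(0)<-2\tau_1$. For every non-linear $f$ in the class it holds when $\tau_1$ is small enough. The only penalties that never satisfy it are the multiples of the nuclear norm.

## 6. Conclusions

The rank assumption in Theorem 3 of [1] can be relaxed, but not to that of the convex case. One spare column provides all the local information that the test needs. What limits the test is the rank of the difference between the solution and a competitor, and under RIP of order $2k$ the exact limit is $(3-\delta)k$. Beyond it, in the range of Theorem 4, deciding optimality is NP-hard.

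These are worst case results over operators and data, and the hardness result lets $k$ grow. We have not determined the threshold for random operators or for exact low rank data, where it may be larger.

## References

[1] M. Valtonen Örnhag, C. Olsson and A. Heyden. Bilinear parameterization for differentiable rank-regularization. *CVPR Workshops*, 2020. arXiv:1811.11088.

[2] F. Bach. Convex relaxations of structured matrix factorizations. arXiv:1309.3117, 2013.

[3] B. D. Haeffele and R. Vidal. Structured low-rank matrix factorization: global optimality, algorithms, and applications. arXiv:1708.07850, 2017.

[4] V. Larsson and C. Olsson. Convex low rank approximation. *International Journal of Computer Vision*, 2016.

[5] B. Recht, M. Fazel and P. A. Parrilo. Guaranteed minimum-rank solutions of linear matrix equations via nuclear norm minimization. *SIAM Review*, 2010.

[6] C. Olsson, M. Carlsson, F. Andersson and V. Larsson. Non-convex rank/sparsity regularization and local minima. *ICCV*, 2017.

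[7] M. Carlsson, D. Gerosa and C. Olsson. An unbiased approach to low rank recovery. arXiv:1909.13363, 2019.

[8] C. Olsson, D. Gerosa and M. Carlsson. Relaxations for non-separable cardinality/rank penalties. arXiv:2107.04349, 2021.

[9] M. Valtonen Örnhag, J. P. Iglesias and C. Olsson. Bilinear parameterization for non-separable singular value penalties. *CVPR*, 2021.

[10] W. Ouyang, T. K. Pong and M.-C. Yue. Burer-Monteiro factorizability of nuclear norm regularized optimization. arXiv:2505.00349, 2025.

[11] A. D. McRae and R. Y. Zhang. Sharp recovery and landscape guarantees for the nonconvex matrix LASSO. arXiv:2604.19381, 2026.

[12] R. Y. Zhang. Sharp restricted isometry thresholds for global minima of rank-restricted matrix LASSO. arXiv:2608.29018, 2026.

[13] T. T. Cai and A. Zhang. Sharp RIP bound for sparse signal and low-rank matrix recovery. *Applied and Computational Harmonic Analysis*, 2013.

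[14] N. Johnston, C.-K. Li, S. Plosker, Y.-T. Poon and B. Regula. Evaluating the robustness of $k$-coherence and $k$-entanglement. *Physical Review A*, 2018.

[15] M. E. Davies and R. Gribonval. Restricted isometry constants where $\ell^p$ sparse recovery can fail for $0<p\le1$. *IEEE Transactions on Information Theory*, 2009.

[16] P.-L. Loh and M. J. Wainwright. Regularized M-estimators with nonconvexity: statistical and algorithmic theory for local optima. *Journal of Machine Learning Research*, 2015.

[17] H. Liu and R. F. Barber. Between hard and soft thresholding: optimal iterative thresholding algorithms. arXiv:1804.08841, 2018.

[18] Y. Chen, D. Ge, M. Wang, Z. Wang, Y. Ye and H. Yin. Strong NP-hardness for sparse optimization with concave penalty functions. *ICML*, 2017.

[19] N. Gillis and F. Glineur. Low-rank matrix approximation with weights or missing data is NP-hard. *SIAM Journal on Matrix Analysis and Applications*, 2011.

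[20] U. Feige. A threshold of $\ln n$ for approximating set cover. *Journal of the ACM*, 1998.

## A. Proofs

This appendix contains the proofs of Lemma 4 and Theorems 3 and 4.

### Proof of Lemma 4

Since $\langle J,\bar X\rangle=\beta r$ and $\|\bar X\|_F^2=\beta^2r$,

$$-2\langle W,\Delta\rangle=-2\alpha\langle J,Y\rangle+2\alpha\beta r+\tau\left(\|Y\|_F^2-\beta^2r-\|\Delta\|_F^2\right).$$

Insert this in (8). The constant terms add up to $-r\psi(\beta)=0$, and we obtain (11). The second term of (11) is non-negative because $\sigma_1(J)=1$.

Let $Y$ be close to $\bar X$, and put $\zeta=\sum_{i>r}\sigma_i(Y)$. By (10) there is $\eta>0$ with $\psi(x)\ge\eta x$ for all small $x\ge0$. Therefore

$$\mathcal N(Y)-\mathcal N(\bar X)\ge\eta\zeta+(\lambda-\tau)\|\Delta\|_F^2-c(\operatorname{tr}\Delta)^2. \tag{18}$$

Write $\operatorname{tr}\Delta=a_1+a_2$, where $a_1$ is the sum of the first $r$ diagonal entries. Then $a_1^2\le r\|\Delta\|_F^2$, and $a_2$ is the trace of the lower right block of $Y$.

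Let $Y'$ be the SVD of $Y$ truncated to rank $r$. We have $\|Y-Y'\|_*=\zeta$ and $\|Y'-\bar X\|_F\le2\|\Delta\|_F$. The upper left $r\times r$ block $Y'_{11}$ is close to $-\beta I_r$, so it is invertible. As $Y'$ has rank $r$,

$$Y'_{22}=Y'_{21}(Y'_{11})^{-1}Y'_{12}=O(\|\Delta\|_F^2).$$

(For $r=0$ we simply have $Y'=0$.) Hence $|a_2|\le\zeta+O(\|\Delta\|_F^2)$, and

$$(\operatorname{tr}\Delta)^2=a_1^2+a_2(2a_1+a_2)\le r\|\Delta\|_F^2+O(\|\Delta\|_F)\left(\zeta+\|\Delta\|_F^2\right).$$

Since $\eta>0$ and $\lambda-\tau-cr>0$, the right side of (18) is positive for all small $\Delta\ne0$.

Finally, if $(B,C)$ is close to the SVD factors $(\bar B,\bar C)$, then

$$\mathcal D(B,C)\ge\mathcal N(BC^T)\ge\mathcal N(\bar X)=\mathcal D(\bar B,\bar C).\qquad∎$$

### Proof of Theorem 3

Let $t=r+s$, $\theta=1-\delta$ and $\gamma=\gamma_t$. By (15), $\gamma=\theta^2-\delta e/k$ lies in $[\theta^2/2,\theta^2)$. Put $S=\sqrt\gamma\,\bar X+W/\sqrt\gamma$. Equation (8), Lemma 3 and the monotonicity of $f$ give

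$$\mathcal N(Y)-\mathcal N(\bar X)\ge\mathcal R(\sqrt\gamma\,Y)+\|\sqrt\gamma\,Y-S\|_F^2-r-\|W\|_F^2/\gamma.$$

Let $x_1,\dots,x_r>1/\theta$ be the non-zero singular values of $\bar X$. By Lemma 1, the singular values of $S$ are the $\sqrt\gamma\,x_i$ together with numbers below $\theta/\sqrt\gamma$. Also $\|S\|_F^2=\gamma\sum_ix_i^2+\|W\|_F^2/\gamma$. Thus (9) yields

$$\begin{aligned}
\mathcal N(Y)-\mathcal N(\bar X)&\ge\sum_{i\le r}\left[\gamma x_i^2-1-(\gamma x_i^2-1)_+\right]-s\left(\frac{\theta^2}{\gamma}-1\right)\\
&\ge-r\left(1-\frac{\gamma}{\theta^2}\right)-s\left(\frac{\theta^2}{\gamma}-1\right)\ \ge\ -t\,\frac{\theta^2-\gamma}{\gamma}.
\end{aligned}$$

By (15), $t(\theta^2-\gamma)=(1+\delta-\gamma)e\le2e$. Since $\gamma\ge\theta^2/2$, the claim follows. ∎

### Proof of Theorem 4

We use the following form of the PCP theorem [20, Proposition 2.1.2]. Consider CNF formulas in which every clause contains exactly three distinct variables and every variable occurs in exactly five clauses. There is a constant $\rho_0\in(0,1)$, which we may take rational, such that it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least a fraction $\rho_0$ of the clauses. We call formulas of the second kind *far from satisfiable*.

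**Step 1: a linear system.** Let the formula have $M$ clauses, and hence $3M/5$ variables. By taking disjoint copies we may assume that $M$ is large. Add two slack variables for each clause, giving $\nu=13M/5$ variables in total.

Represent each variable by two coordinates $x$ and $\bar x$, with the equation $x+\bar x=1$. For each clause, require that its three literals and its two slack variables add up to $3$. This gives a system $H\chi=h$ in $2\nu$ unknowns. The $0/1$ matrix $H$ has row sums at most $5$ and column sums at most $6$, so

$$\sigma_1(H)^2\le30,\qquad\|h\|^2=\nu+9M\le6\nu.$$

If the formula is satisfiable, the system has a $0/1$ solution, and this solution has exactly $\nu$ ones.

Conversely, a $0/1$ vector $\chi$ defines an assignment through its coordinates $x$. The assignment satisfies a clause whenever the clause equation and the equations of its three variables hold. Each violated equation thus accounts for at most five violated clauses. If the formula is far from satisfiable, then with $\rho=\rho_0/13$,

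$$\|H\chi-h\|^2\ge\rho_0M/5=\rho\nu\quad\text{for every }0/1\text{ vector }\chi. \tag{19}$$

**Step 2: the instance.** Put

$$\theta=1-\delta,\qquad k=\nu\lceil8/\theta^2\rceil,\qquad t=r+s,\qquad n=t+\nu.$$

Then $2k<t\le4k$, $0<e\le2k$ and $s\ge t/2>\nu$. Divide the $n$ coordinates into the first $r$, then $2\nu$ coordinates for the system, and finally $s-\nu$ padding coordinates. Extend $H$ by zero columns, and let

$$G=\tfrac19\left(H-h\mathbf 1^T/t\right).$$

Since $\nu\le t$ and $n\le2t$, we have $\sigma_1(G)\le(\sqrt{30}+\sqrt{12})/9<1$. Define the rational numbers

$$\varepsilon=\frac{\theta^2\delta^2e}{16k},\qquad\kappa=\frac{\rho\nu}{162\,t},\qquad\omega=\frac{\varepsilon\kappa}{8},$$

$$\vartheta=\theta-\varepsilon,\qquad\gamma=\vartheta^2-\omega,\qquad\lambda=1+\delta-\varepsilon,\qquad c=\frac{\lambda-\gamma}{t}.$$

We have $\varepsilon\le\theta^2\delta^2/8$, $\kappa\le1/2$ and $\theta^2-3\varepsilon\le\gamma<\vartheta^2<\theta^2$. It follows that

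$$\gamma\ge\tfrac58\theta^2,\qquad\vartheta^2\delta^2\ge4\varepsilon,\qquad\varepsilon\le ct\le\delta(3-\delta)+2\varepsilon,\qquad ct\le2. \tag{20}$$

For an $n\times n$ matrix $X$ with diagonal $d(X)\in\mathbb R^n$, let

$$\|\mathcal AX\|^2=(1+\delta)\|X\|_F^2-P(d(X)), \tag{21}$$

where

$$P(d)=c(\mathbf 1^Td)^2+\varepsilon\left(\|d\|^2-\|Gd\|^2\right).$$

The quadratic form $P$ is positive semidefinite. Step 3 shows that the right side of (21) is positive definite, so such an $\mathcal A$ exists. Take $\bar X$ and $b$ from Lemma 4, with the parameters (12).

The instance can be written down in rational numbers in polynomial time. Compute an $LDL^T$ decomposition of the form (21). Write each pivot $i/j$ as $ij/j^2$, and use the binary expansion of $ij$ to express it as a sum of polynomially many rational squares. Each square gives a row of $\mathcal A$, and $b$ is then rational as well.

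**Step 3: the promises.** From (21),

$$\lambda\|X\|_F^2-c(\operatorname{tr}X)^2\le\|\mathcal AX\|^2\le(1+\delta)\|X\|_F^2.$$

By (20), $c\nu\le2\nu/t\le\nu/k\le\theta^2/8$. Thus $\lambda-cn=\gamma-c\nu\ge\theta^2/2$, which proves the stated bounds on $\mathcal A^*\mathcal A$.

For (4) it suffices that $\lambda-2kc\ge1-\delta$, that is, $\varepsilon+2kc\le2\delta$. This holds because $t\le4k$ and $4\varepsilon\le\delta e/k$:

$$\frac{t}{2k}(\varepsilon+2kc)\le2\varepsilon+ct\le\delta(3-\delta)+4\varepsilon\le\frac{\delta t}{k}.$$

Next, $cs\ge ct/2\ge\varepsilon/2>\omega$, so $\lambda-cr=\gamma+cs>\vartheta^2$. By Lemma 4, and since $\vartheta<\theta$, the matrix $\bar X$ is $\theta$-certified with $2k$ columns. Finally,

$$\mathcal N(\bar X)=r+\langle W,(\mathcal A^*\mathcal A)^{-1}W\rangle\le r+2(n-r)\le10k.$$

**Step 4: diagonal matrices.** For a diagonal $Y$ let $u=\vartheta\,d(Y-\bar X)$. Put $z_i=1-u_i$ for $i\le r$ and $z_i=u_i$ for $i>r$, so that $z_i=\vartheta J_{ii}Y_{ii}$. Let

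$$\Gamma(u)=\|u\|^2-(\mathbf 1^Tu)^2/t.$$

Since $\lambda-\vartheta^2=ct-\omega$, identity (11) becomes

$$\vartheta^2\left(\mathcal N(Y)-\mathcal N(\bar X)\right)=\vartheta^2\sum_i\varphi(z_i)+ct\,\Gamma(u)+\varepsilon\|Gu\|^2-\omega\|u\|^2. \tag{22}$$

**Step 5: satisfiable formulas give case (b).** Let $u$ equal a $0/1$ solution on the coordinates of the system, and $1$ elsewhere. It has $r+\nu+(s-\nu)=t$ ones. Hence $\Gamma(u)=0$, $Gu=0$, and $\varphi(z_i)=0$ for all $i$.

The corresponding $Y$ has exactly $s$ non-zero entries, all equal to $1/\vartheta>1$. So $\mathcal F(Y)=\mathcal N(Y)$, and (22) gives

$$\mathcal N(\bar X)-\mathcal N(Y)\ge\omega t=\frac{\varepsilon\rho\nu}{1296}=g_\delta e,\qquad g_\delta:=\frac{\rho\,\theta^2\delta^2}{20736\,\lceil8/\theta^2\rceil}.$$

**Step 6: if the formula is far from satisfiable, no diagonal matrix is as good as $\bar X$.** Let $Y\ne\bar X$ be diagonal of rank at most $s$. Then $u\ne0$, and $u$ is supported on a set $I$ of $t$ coordinates. On vectors supported on $I$, the Cauchy–Schwarz inequality gives $\Gamma\ge0$. There the quadratic form

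$$\Phi(u)=\Gamma(u)+\|Gu\|^2$$

satisfies $0\le\Phi(u)\le2\|u\|^2$.

Let $\chi$ be a $0/1$ vector nearest to $u$. It is supported on $I$, and we let $j\le t$ be its number of ones. We claim that

$$\Phi(\chi)\ge\kappa j. \tag{23}$$

We have $\Gamma(\chi)=j(t-j)/t$, which proves the claim when $j\le t/2$. If $j>t/2$, then $\Gamma(\chi)\ge(t-j)/2$. Moreover $9G\chi=(H\chi-h)+h(t-j)/t$, so (19) gives

$$81\|G\chi\|^2\ge\frac{\rho\nu}{2}-6\nu\frac{(t-j)^2}{t^2}\ge\frac{\rho\nu}{2}-3(t-j).$$

Together these give $\Phi(\chi)\ge\rho\nu/162=\kappa t$, which proves (23).

Put $w=u-\chi$. By (13) and $1-\vartheta>\delta$, we have $\sum_i\varphi(z_i)\ge\delta^2\|w\|^2$. Also

$$\Phi(u)\ge\tfrac12\Phi(\chi)-\Phi(w)\ge\tfrac12\kappa j-2\|w\|^2,\qquad\|u\|^2\le2j+2\|w\|^2.$$

Using (20), the right side of (22) is therefore at least

$$4\varepsilon\|w\|^2+\varepsilon\left(\tfrac12\kappa j-2\|w\|^2\right)-\tfrac14\varepsilon\kappa\left(j+\|w\|^2\right)\ \ge\ \varepsilon\|w\|^2+\tfrac14\varepsilon\kappa j.$$

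This is positive because $u\ne0$.

**Step 7: general matrices.** Continue to assume that the formula is far from satisfiable, and let $Y$ be any matrix of rank at most $s$. Since $\bar X$ and $W$ are diagonal and $P$ is convex, (8) and (21) give

$$\mathcal N(Y)=\mathcal R(Y)+(1+\delta)\|Y\|_F^2+\Psi(d(Y))$$

for a concave function $\Psi$. The first two terms depend only on the singular values of $Y$.

By von Neumann's trace inequality, the value of any linear functional at $d(Y)$ is at most its maximum over the signed permutations of $(\sigma_1(Y),\dots,\sigma_n(Y))$. Hence $d(Y)$ lies in their convex hull. We can thus write $d(Y)=\sum_l\pi_l\,d(Y_l)$, where the weights $\pi_l$ are positive and sum to one, and each $Y_l$ is diagonal with the same singular values as $Y$. Concavity and Step 6 give

$$\mathcal N(Y)\ge\sum_l\pi_l\,\mathcal N(Y_l)\ge\mathcal N(\bar X).$$

If $\mathcal N(Y)=\mathcal N(\bar X)$, then every $Y_l$ equals $\bar X$. In that case $Y$ has the same diagonal and the same Frobenius norm as $\bar X$, so $Y=\bar X$.

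Thus $\bar X$ is the unique minimizer of $\mathcal N$ over the matrices of rank at most $s$. Since $\mathcal F\ge\mathcal N$ with equality at $\bar X$, the same is true for $\mathcal F$. This is case (a). ∎
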